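# Sharp Limits of Covariance Averaging in Meta Bayesian Optimization with a Common Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta Bayesian optimization (meta-BO) reuses earlier tasks to speed up a new one. To scale to many tasks, the clustering-based method *cm-BO* of Nguyen et al. replaces each cluster by a prototype. In the version they analyze, its covariance is the average of the members' Gaussian process (GP) posterior covariances. We determine how much uncertainty such an average can remove when any number of tasks share a prior and have at most $n$ observations each. (1) Pooling at most $\lceil\log_2 n\rceil+1$ of the tasks gives a covariance at most twice the average, in the semidefinite order. This number is exactly optimal when $n$ is a power of two, and for any fixed factor $c>1$ the optimal number is $(1+o(1))\log_c n$. (2) One task with $L\ge n$ well-placed observations has, at every input, at most $(L+1)/(L+1-n)$ times the predictive variance of the prototype. This factor is optimal for all $n$ and $L$. (3) For Matérn kernels, fixed algorithm parameters and exact observations of identical tasks, we prove a regret lower bound for cm-BO with GP-UCB that is independent of the number of tasks. A single source attains it, up to constants, on a range of horizons.

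**Keywords:** Bayesian optimization · Gaussian process · Meta learning · Lower bounds · Set cover

## 1 Introduction

Bayesian optimization (BO) maximizes an expensive function by querying points where a GP surrogate is promising or uncertain [16]. When related functions have been evaluated before, their data can reduce this uncertainty in advance. Fitting one GP to all earlier data is costly, so many meta-BO methods fit one GP per task and combine the results [4, 7]. The cm-BO framework of Nguyen et al. [14] clusters the source posteriors, summarizes each cluster by a prototype, and builds the target prior from the prototypes. Its regret analysis uses the *geometric center*, which averages the posterior means and the posterior covariances of a cluster.

The framework is intended for large collections of tasks, which raises the question of how far its guarantee can improve as the collection grows. An average can be much better than each of its members. Suppose that a function has $n+1$ independent values of unit variance, and that each of $n+1$ tasks observes all but a different one. Every task leaves variance $1$ somewhere, while the average variance is $1/(n+1)$ everywhere. With correlated values and an unlimited supply of tasks, one might hope for an average that only a large amount of pooled data could match.

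We show that this never happens when the tasks share a prior. For every kernel, every noise level and all designs of size at most $n$, the averaged covariance is matched within a factor two by pooling about $\log_2 n$ of its own members. Drawing them at random is enough. The number of tasks and the size of the domain play no role.

**Contributions.** For tasks with a common prior, we provide: (1) a dimension-free inequality between pooled and averaged posterior covariances, with examples that make it sharp (Theorems 1 and 2); (2) the exact factor within which one freely designed task can match the predictive variance of a prototype, and an example in which matching the latent variance under noise takes $(1-o(1))n\log_c n$ observations (Theorems 3 and 4); (3) a lower bound on every confidence width used by cm-BO with geometric centers (Corollary 1); and (4) a regret lower bound for Matérn kernels that holds even when arbitrarily many sources observe the target itself without error (Theorem 5).

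## 2 Background and Related Work

This section recalls GP posteriors and the construction of cm-BO, and then describes the closest earlier results.

**Notation.** A kernel $k$ is a positive semidefinite function on $\mathcal X\times\mathcal X$, and $k(x):=k(x,x)$. We write $k\preceq k'$ if $k'-k$ is a kernel. This implies $k(x)\le k'(x)$ for all $x$. A *design* is a finite multiset of inputs. The norm of the reproducing kernel Hilbert space (RKHS) of $k$ is $\|\cdot\|_k$.

### 2.1 Background

**GP posteriors.** Let $f\sim\mathcal{GP}(0,k)$ be observed on a design $X=\{x_l\}$ with independent Gaussian noise of variance $\sigma^2\ge0$. The posterior covariance $k_X$ does not depend on the observed values, and

$$k_X(x)=\min_{\lambda}\Big\{\operatorname{Var}\Big(f(x)-\sum_l\lambda_lf(x_l)\Big)+\sigma^2\|\lambda\|_2^2\Big\}.\tag{1}$$

A minimizer $\lambda$ gives the weights of the posterior mean. We call $k_X(x)$ the *latent variance* and $k_X(x)+\sigma^2$ the *predictive variance*.

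**cm-BO with geometric centers.** There are $K$ source tasks with designs $X_j$ and posteriors $\mathcal{GP}(\mu_j,k_j)$. Throughout, they are obtained by conditioning one prior with fixed hyperparameters, so that $k_j=k_{X_j}$. The tasks are split into clusters $\mathcal C_1,\dots,\mathcal C_C$. Let $\mu^{\mathcal C_i}$ and $k^{\mathcal C_i}$ be the averages of $\mu_j$ and $k_j$ over $\mathcal C_i$. At query $\tau$, cm-BO uses the prior

$$\mu_0^{(\tau)}=\sum_{i=1}^Cw_i\,\mu^{\mathcal C_i},\qquad k_0^{(\tau)}=\sum_{i=1}^Cw_i^2\,k^{\mathcal C_i},\tag{2}$$

where the probability vector $w$ depends on $\tau$. In [14], $w$ is initially uniform. Afterwards $w_i\propto e^{1-d_i/d_{\max}}$ for distances $0\le d_i\le d_{\max}$, so that always $w_i\ge1/(eC)$.

Conditioning (2) on the target data, observed at inputs $\mathbf X_\tau$, gives $\mu^{(\tau)}$ and $k^{(\tau)}$. The GP-UCB query $x_\tau$ maximizes $\mu^{(\tau)}(x)+\xi\sqrt{k^{(\tau)}(x)}$, and its regret is $r_\tau=\max f-f(x_\tau)$. The bound on $r_\tau$ stated in [14, Theorem 2] consists of a transfer term and a multiple of $\sqrt{k^{(\tau)}(x_\tau)}$. Our proofs do not use that bound.

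### 2.2 Related work

**Averaging and transfer.** Szabó and van Zanten [17] show that naive averaging of local posteriors gives suboptimal rates in the Gaussian white noise model. Our results quantify a loss of this kind for arbitrary kernels and arbitrary, task-dependent designs. Other limits on transfer come from the difficulty of identifying useful sources [9, 10]. The limits proved here persist when all sources equal the target.

**Nyström approximation.** For $\sigma=0$, the kernel $k-k_X$ is the Nyström approximation with landmarks $X$. Averaging such approximations is the ensemble Nyström method [11], for which Wang and Zhang [19] give lower bounds on particular matrices. Leverage score sampling achieves additive spectral error with logarithmic oversampling [13]. Our comparison holds for every kernel and is multiplicative in every direction.

Guruswami and Sinop [8] show that $L$ columns achieve $(L+1)/(L+1-n)$ times the best rank-$n$ squared error, summed over inputs. Theorem 3 obtains this constant at all inputs simultaneously, against the different benchmark of an average over designs. Its proof uses a weighted form of greedy variance sampling [5].

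**Covering.** For the identity kernel without noise, our first question is that of rounding a fractional set cover. The logarithmic gap there is classical [12], and the set systems in our lower bounds are the usual ones [18, Ch. 13]. Ahlswede and Winter [1] proved a covering lemma for sums of operators, which loses the logarithm of the ambient dimension. Here that dimension can be $Kn$. To the best of our knowledge, it was not known that the scalar rounding bound holds for arbitrary posterior covariances with no loss and no dependence on dimension.

## 3 The Worth of a Cluster Prototype

An *instance* consists of a kernel, a noise level $\sigma\ge0$, finitely many designs $X_1,\dots,X_K$ of size at most $n$, where $n\ge1$, and positive weights $\zeta_j$ that sum to one. Its *prototype covariance* is

$$\bar k=\sum_{j=1}^K\zeta_jk_j.$$

Equal weights give the geometric center. We compare $\bar k$ with pooled source data and then with one new task. Finally we turn to the online phase of cm-BO. The proofs are in the appendices.

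**Comparison 1: Pooled source tasks.** For a nonempty set $J$ of tasks, let $X_J$ be the multiset union of their designs and let $k_J=k_{X_J}$. Define

$$\Lambda_J=\inf\{c\ge1:\ k_J\preceq c\,\bar k\}.$$

**Theorem 1 (Pooling inequality).** *In any instance, draw $m\ge1$ tasks independently from $\zeta$, and let $J$ be the set of tasks drawn. Then*

$$\mathbb E\big[\Lambda_J^{\,m-1}(\Lambda_J-1)\big]\le n.\tag{3}$$

*In particular, for $c>1$ the relation $k_J\preceq c\bar k$ fails with probability at most $n/(c^{m-1}(c-1))$. If $c^{m-1}(c-1)\ge n$, it holds for some set of at most $m$ tasks.*

Let $M(n,c)$ be the least $m$ such that every instance has a set $J$ of at most $m$ tasks with $k_J\preceq c\bar k$.

**Theorem 2 (Sharpness).**

*(a) If $q$ is a prime power and $r\ge1$ is an integer, then $M(q^r,q)=r+1$.*

*(b) For every fixed $c>1$, $M(n,c)=(1+o(1))\log_cn$ as $n\to\infty$.*

*Both lower bounds use equal weights. They hold even if one only asks for $k_J(x)\le c\bar k(x)$ at every $x$.*

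*Remark 1.* The experiments in [14] use $n=50$ observations per source. Under a common prior, the averaged covariance of any number of such sources is matched within a factor two by pooling at most seven of them. For $\sigma=0$, Theorem 1 also applies to every convex ensemble of Nyström approximations with $n$ landmarks each. One approximation built from the landmarks of at most $\lceil\log_2n\rceil+1$ members has at most twice the residual of the ensemble, in the semidefinite order.

**Comparison 2: One freely designed task.** Suppose now that the competing design may use any inputs in the domain, at the same noise level. For predictive variances the logarithm disappears.

**Theorem 3 (Exact factor for predictive variance).** *For every instance and every integer $L\ge n$, there is a design $X$ with $|X|\le L$ such that*

$$k_X(x)+\sigma^2\le\frac{L+1}{L+1-n}\,\big(\bar k(x)+\sigma^2\big)\qquad\text{for all }x\in\mathcal X.\tag{4}$$

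*It consists of one source design and at most $L-n$ further inputs. For no pair $L\ge n$ does a smaller factor hold in all instances.*

Thus $2n-1$ observations always give the factor two. If $\sigma=0$, this is a statement about latent variances as well. With noise, the latent variance can be as hard to match as the whole kernel.

**Theorem 4 (Latent variance under noise).** *Fix $c>1$. For every large $n$ there is an instance with a finite domain, $k(x)\le1$, $\sigma>0$ and equal weights in which every design $X$ that satisfies $k_X(x)\le c\bar k(x)$ for all $x$ has*

$$|X|\ge(1-o(1))\,n\log_cn.$$

By Theorem 1, $(1+o(1))n\log_cn$ observations suffice in every instance. So in the worst case, free placement gains nothing to first order over reusing whole tasks.

**Consequences for the target task.** Although cm-BO changes its prior after every query, one small set of tasks bounds all of its confidence widths from below.

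**Corollary 1.** *Fix any kernel, source designs of size at most $n$, a clustering and $\delta\in(0,1)$. Independently $\lceil\log_2(n/\delta)\rceil+1$ times, draw a uniform cluster and then a uniform member of it. Let $J$ be the set of tasks drawn. With probability at least $1-\delta$, cm-BO with geometric centers and the weights of [14] satisfies*

$$k^{(\tau)}(x)\ge\frac{k_{X_J\cup\mathbf X_\tau}(x)}{2e^2C}$$

*simultaneously for all target histories, all $\tau$ and all $x$.*

This limits the variance term of the regret bound in [14]. For Matérn kernels we can limit the regret itself.

**Theorem 5 (Regret lower bound).** *Fix a Matérn kernel of smoothness $\nu$ on $[0,1]^d$ with $k(x)=1$. Fix also $C\ge1$ and $\sigma,\xi,B>0$. Run cm-BO with geometric centers, at most $n$ initial target points, and GP-UCB maximized over $[0,1]^d$. Suppose that all source and target observations are exact values of the target $f$, so that $\sigma$ is only a model parameter. There are constants $a,A>0$ such that the following hold for all $n\ge2$.*

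*(a) For every $T\ge A\,n^{2\nu/(2\nu+d)}\ln n$ there is an $f$ with $\|f\|_k\le B$ such that*

$$\sum_{\tau=1}^Tr_\tau\ge a\,T\,(n+T)^{-\nu/(2\nu+d)}.$$

*This holds for every number of sources, all source designs of size at most $n$, every partition into $C$ clusters, and every rule for choosing the probability vectors $w$.*

*(b) With one source and one cluster, some design of size at most $n$ gives $\sum_{\tau\le T}r_\tau\le A\,T\,n^{-\nu/(2\nu+d)}$ for all $T$ and all $f$ with $\|f\|_k\le B$.*

*Remark 2.* For the horizons in (a) with $T\le n$, arbitrarily many perfect sources cannot improve on the worst-case order achieved by one. Changing the clustering or the weighting policy does not help. The missing information is present in the data: if $K$ independent uniform designs are pooled instead, the regret over any fixed horizon tends to zero as $K\to\infty$.

## 4 Examples

### 4.1 Example Settings

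**Finite geometries.** Let $\mathcal X$ be the set of points of the $r$-dimensional projective space over $\mathbb F_q$. Take the identity kernel $k(x,x')=\mathbf 1\{x=x'\}$ and $\sigma=0$. There is one task for each hyperplane, and it observes the $n=q^r$ points outside that hyperplane. With equal weights, $\bar k(x)$ is the fraction of hyperplanes through $x$:

$$\bar k(x)=\frac{q^r-1}{q^{r+1}-1}<\frac1q.\tag{5}$$

Any $r$ hyperplanes have a common point, and pooling their tasks leaves variance $1$ there. The Fano plane, for example, gives seven tasks with four observations each. Their average variance is $3/7$ everywhere, yet any two of them leave an input unobserved.

**Matérn kernels with random designs.** The logarithm is also needed for standard kernels and typical designs.

**Proposition 1.** *Fix a Matérn kernel of smoothness $\nu$ on $[0,1]^d$ and let $\sigma=0$. Take $K$ equally weighted tasks, $n\le K\le\exp(n^{1/4})$, each with $n$ inputs, all drawn independently and uniformly. There is a constant $a>0$ such that, with probability tending to one as $n\to\infty$, every $J$ with $1\le|J|\le\ln n$ satisfies*

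$$\Lambda_J\ge a\big(\ln n/|J|\big)^{2\nu/d}.$$

### 4.2 Discussion

In both examples each task leaves a few inputs uncovered, and different tasks leave different ones. Averaging spreads these gaps thinly over the domain, whereas pooling needs order $\log n$ tasks to close them. Theorem 1 shows that correlations between inputs cannot make the comparison any worse than this covering bound.

Theorems 1–4 concern the covariance that a prototype reports, which is what drives exploration. They do not bound the error of its mean, which can benefit from averaging independent noise. Theorem 5 accounts for both the mean and the covariance, in the favorable case where there is no noise to average.

## 5 Conclusions

Under a common prior, the averaged covariance of any number of tasks with $n$ observations is matched within a fixed factor $c$ by pooling $(1+o(1))\log_cn$ of them. Its predictive variance is matched within a factor two by one task with $2n-1$ observations. Both statements are sharp. For Matérn kernels and exact observations, a corresponding ceiling applies to the regret of cm-BO with a fixed number of clusters. Our results do not cover hyperparameters fitted separately for each task, or the Wasserstein barycenter variant of [14].

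## Appendix 1: Proofs for General Kernels

### A.1 A Potential Function for Pooled Posteriors

Let $\mathcal H$ be the Hilbert space spanned by the variables $f(x)$ and a countable supply of independent noise variables, with covariance as the inner product. For a closed subspace $V$, let $P_V$ be the orthogonal projection onto $V$.

Let $U_j$ be the span of the observations of task $j$, so that $\dim U_j\le n$. Put

$$P_j=P_{U_j^\perp},\qquad \bar P=\sum_j\zeta_jP_j,\qquad V_J=\bigcap_{j\in J}U_j^\perp.$$

Gaussian conditioning is orthogonal projection. Hence

$$k_J(x,x')=\langle f(x),P_{V_J}f(x')\rangle,\qquad \bar k(x,x')=\langle f(x),\bar Pf(x')\rangle.\tag{6}$$

The operator $\bar P$ lies between $0$ and $I$, differs from $I$ by finite rank, and has null space $\bigcap_jU_j$. Let $\mathcal H_0$ be the orthogonal complement of this null space. It contains every $U_j^\perp$. On $\mathcal H_0$ the inverse $G=\bar P^{-1}$ exists, $G\succeq I$, and $G-I$ has finite rank.

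For a closed subspace $V\subseteq\mathcal H_0$, let $G_V=P_VG|_V$ be the compression of $G$ to $V$. For integers $r\ge0$ define

$$\psi_r(t)=t^{r-1}(t-1),\qquad \Psi_r(V)=\operatorname{tr}\psi_r(G_V).$$

Since $G_V-I$ is positive semidefinite and has finite rank, $\Psi_r(V)$ is a finite sum of nonnegative terms. The starting value satisfies

$$\Psi_0(\mathcal H_0)=\operatorname{tr}\big((I-\bar P)|_{\mathcal H_0}\big)\le\sum_j\zeta_j\dim U_j\le n.\tag{7}$$

**Lemma 1.** *Let $V\subseteq\mathcal H_0$ be a closed subspace and let $y\in\mathcal H$ satisfy $P_Vy\ne0$. With $u=P_Vy/\|P_Vy\|$,*

$$\|P_Vy\|^2\le\langle u,Gu\rangle\,\langle y,\bar Py\rangle.$$

*In particular, $P_V\preceq\|G_V\|\,\bar P$.*

*Proof.* Let $y_0$ be the projection of $y$ onto $\mathcal H_0$. Then

$$\|P_Vy\|=\langle u,y_0\rangle=\langle G^{1/2}u,\bar P^{1/2}y_0\rangle.$$

Apply the Cauchy–Schwarz inequality and use $\langle y_0,\bar Py_0\rangle=\langle y,\bar Py\rangle$. ∎

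The next lemma is the main step. It says that each random task raises by one the moment of $G_V$ that we can control.

**Lemma 2.** *For every closed subspace $V\subseteq\mathcal H_0$ and every integer $r\ge1$,*

$$\sum_j\zeta_j\,\Psi_r(V\cap U_j^\perp)\le\Psi_{r-1}(V).$$

*Proof.* Let $W_j=V\cap U_j^\perp$ and $R=\sum_j\zeta_jP_{W_j}$. Since $W_j\subseteq U_j^\perp$, we have $R\preceq\bar P$. Since $W_j\subseteq V$, we have $R=P_VRP_V$.

We first show that

$$R|_V\preceq G_V^{-1}.\tag{8}$$

This is the maximality property of the shorted operator [2], and the proof is short. Given $u\in V$, put $z=G_V^{-1}u$ and $v=Gz$. Then $P_Vv=u$, and therefore

$$\langle u,Ru\rangle=\langle v,Rv\rangle\le\langle v,\bar Pv\rangle=\langle Gz,z\rangle=\langle u,G_V^{-1}u\rangle.$$

Next, $\psi_r$ is convex on $[1,\infty)$, because $\psi_r''(t)=(r-1)t^{r-3}(rt-r+2)\ge0$ there. Let $u_1,\dots,u_s\in W_j$ be a complete orthonormal system of eigenvectors of $G_{W_j}$ for its eigenvalues greater than one. These eigenvalues are $\langle u_l,G_Vu_l\rangle$. Jensen's inequality in the spectral decomposition of $G_V$ gives

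$$\Psi_r(W_j)=\sum_l\psi_r\big(\langle u_l,G_Vu_l\rangle\big)\le\sum_l\langle u_l,\psi_r(G_V)u_l\rangle\le\operatorname{tr}\big(P_{W_j}\psi_r(G_V)\big).$$

The last step uses $\psi_r(G_V)\succeq0$. Averaging over $j$ and applying (8), we obtain

$$\sum_j\zeta_j\Psi_r(W_j)\le\operatorname{tr}\big(R\,\psi_r(G_V)\big)\le\operatorname{tr}\big(G_V^{-1}\psi_r(G_V)\big)=\Psi_{r-1}(V).\qquad∎$$

***Proof of Theorem 1.*** Let $j_1,\dots,j_m$ be the draws. Put $V^{(0)}=\mathcal H_0$ and $V^{(r)}=V^{(r-1)}\cap U_{j_r}^\perp$, so that $V^{(m)}=V_J$. Lemma 2, applied conditionally on the earlier draws, gives

$$\mathbb E\,\Psi_r(V^{(r)})\le\mathbb E\,\Psi_{r-1}(V^{(r-1)}).$$

By (7), it follows that $\mathbb E\,\Psi_m(V_J)\le n$.

If $V_J=\{0\}$, then $\Lambda_J=1$. Otherwise (6) and Lemma 1 give $\Lambda_J\le\|G_{V_J}\|$. As $\psi_m$ is strictly increasing on $[1,\infty)$, in both cases $\psi_m(\Lambda_J)\le\Psi_m(V_J)$. This proves (3).

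The probability bound is Markov's inequality. Finally, some outcome has $\psi_m(\Lambda_J)\le n$. If $n\le\psi_m(c)$, that outcome has $\Lambda_J\le c$. ∎

***Proof of Theorem 3.*** Put $c=(L+1)/(L+1-n)$. By Lemma 2 and (7), some task $j$ has $\Psi_1(U_j^\perp)\le n$. Start from $X=X_j$. At each stage, let $V$ be the orthogonal complement of the observations on $X$.

Suppose that an input $x$ violates (4). Let $y$ be an observation at $x$ with fresh noise. That noise is orthogonal to $f$, to every $U_j$ and to the current observations. Hence

$$\|P_Vy\|^2=k_X(x)+\sigma^2>c\big(\bar k(x)+\sigma^2\big)=c\,\langle y,\bar Py\rangle.$$

By Lemma 1, the unit vector $u=P_Vy/\|P_Vy\|$ satisfies $\langle u,Gu\rangle>c$.

Add $x$ to $X$. This replaces $V$ by $V\cap y^\perp=V\cap u^\perp$. The potential $\Psi_1(V)=\operatorname{tr}(G_V-I)$ therefore falls by

$$\langle u,Gu\rangle-1>c-1=\frac n{L+1-n}.$$

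The potential is initially at most $n$ and is never negative, so this cannot happen $L+1-n$ times. Thus (4) holds after at most $L-n$ additions.

For optimality, take the identity kernel on $L+1$ points with $\sigma=0$. Use all $n$-subsets as designs, with equal weights. Then $\bar k(x)=(L+1-n)/(L+1)$ everywhere, while every design of size at most $L$ leaves variance $1$ at some point. ∎

***Proof of Corollary 1.*** Apply Theorem 1 with $c=2$ and $\zeta_j=1/(C|\mathcal C_i|)$ for $j\in\mathcal C_i$. With probability at least $1-\delta$ we have $k_J\preceq2\bar k$, where $\bar k=C^{-1}\sum_ik^{\mathcal C_i}$. On this event, every weight vector with $w_i\ge1/(eC)$ satisfies

$$k_0^{(\tau)}\succeq\frac{\bar k}{e^2C}\succeq\frac{k_J}{2e^2C}.$$

Use (1) with the design $\mathbf X_\tau$ and the priors $k_0^{(\tau)}$ and $k_J$. For every $\lambda$, the first objective is at least $1/(2e^2C)$ times the second. The same then holds for their minima, which are $k^{(\tau)}(x)$ and $k_{X_J\cup\mathbf X_\tau}(x)$. ∎

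### A.2 Matching Lower Bounds

**Lemma 3.** *Fix $c>1$. For every large $b$ there are sets $E_1,\dots,E_b\subseteq\{1,\dots,b\}$ and an integer $m=(1-o(1))\log_cb$ with two properties. Each element is omitted by fewer than $b/c$ of the sets, and any $m$ of the sets omit a common element.*

*Proof.* Fix $0<p<1/c$ and $0<\varepsilon<1$, and let $m=\lfloor(1-\varepsilon)\ln b/\ln(1/p)\rfloor$. Let each set omit each element independently with probability $p$. By Hoeffding's inequality and a union bound, the first property holds with probability tending to one.

A given family of $m$ sets has no common omitted element with probability $(1-p^m)^b\le\exp(-b^\varepsilon)$. There are at most $b^m=\exp(O(\ln^2b))$ such families, so the second property also holds with probability tending to one. Now let $p\uparrow1/c$ and $\varepsilon\downarrow0$ sufficiently slowly as $b\to\infty$. ∎

***Proof of Theorem 2.*** For (a), the projective example and (5) show that $r$ tasks do not suffice. Theorem 1 shows that $r+1$ tasks do, since $q^r(q-1)\ge q^r$.

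For (b), Theorem 1 gives $M(n,c)\le1+\lceil\log_c(n/(c-1))\rceil$ for large $n$. For the lower bound, take the identity kernel on $n$ points with $\sigma=0$. Use the sets of Lemma 3 with $b=n$ as equally weighted designs. Then $\bar k(x)<1/c$ everywhere, while any $m$ tasks leave variance $1$ at some point. ∎

In these examples a free design could simply observe the missed points. To prevent this, we hide the useful part of each task behind private randomness, as in polynomial ramp secret sharing [3].

***Proof of Theorem 4.*** Let $b=\lceil n/\ln n\rceil$, and take $E_1,\dots,E_b$ and $m$ from Lemma 3. Then $m(n-b)=(1-o(1))n\log_cn$.

The domain consists of *target inputs* $i\in\{1,\dots,b\}$ and of $b$ *blocks* $\{(j,1),\dots,(j,n)\}$. Let all $\theta_i$ and $\omega_{j,s}$ be independent standard Gaussians. For $\eta>0$, put $\sigma=\eta^2$ and define the prior by

$$f(i)=\eta^3\theta_i,\qquad f(j,l)=\sum_{s=0}^{n-b-1}\omega_{j,s}\,l^s+\eta\sum_{i\in E_j}\theta_i\,l^{\,n-b-1+i}.$$

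Task $j$ observes every input of block $j$ once. We keep $n$ fixed and let $\eta\to0$.

*The prototype.* Task $j$ sees $n$ noisy values of a polynomial of degree less than $n$. Interpolation recovers each coefficient with mean squared error $O(\sigma^2)$. So for $i\in E_j$ the posterior variance of $\theta_i$ is $O(\sigma^2/\eta^2)=O(\eta^2)$. For $i\notin E_j$ it equals $1$. By Lemma 3,

$$\lim_{\eta\to0}\bar k(i)/\eta^6<1/c\qquad\text{for every }i.\tag{9}$$

*A small design.* Let $|X|\le m(n-b)$. Call a block *heavy* if $X$ contains more than $n-b$ distinct inputs from it. At most $m$ blocks are heavy, so some $i$ lies outside $E_j$ for all heavy $j$.

Reveal all $\theta_{i'}$ with $i'\ne i$, and remove the noise from all observations in blocks. This can only lower the posterior variance of $\theta_i$. Given $\theta$, the blocks and the observations at target inputs are independent. Their contributions to the posterior precision of $\theta_i$ therefore add, and they are as follows.

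- A heavy block, or an observation at a target input other than $i$, contributes zero.
- Any other block provides at most $n-b$ distinct values. Their covariance given $\theta$ does not depend on $\eta$, and it is nonsingular because the corresponding Vandermonde matrix has full row rank. The coefficients of $\theta_i$ in these values are $O(\eta)$, so the block contributes $O(\eta^2)$.
- An observation at $i$ contributes $\eta^6/\sigma^2=\eta^2$.

The posterior precision is thus $1+O(\eta^2)$, and $k_X(i)/\eta^6\to1$. By (9), $k_X(i)>c\bar k(i)$ for all small $\eta$.

There are finitely many designs of size at most $m(n-b)$, so one $\eta>0$ works for all of them. Multiplying $f$ and $\sigma$ by the same small constant gives $k(x)\le1$ without changing any variance ratio. ∎

## Appendix 2: Proofs for Matérn Kernels

Normalize $k(x)=1$ and put $\phi(x)=k(\cdot,x)$. Norms and inner products in this appendix are those of the RKHS. We use the fact that the Matérn spectral density is bounded above and below by constant multiples of $(1+|\omega|^2)^{-\nu-d/2}$. Constants may depend on the fixed parameters, but never on $n$, $T$, $K$, the designs or the weights.

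The following lemma collects the standard bump and local polynomial estimates [15, 20].

**Lemma 4.** *There are constants $A_0\ge1$ and $p\in\mathbb N$ such that every axis-parallel cube $Q\subseteq[0,1]^d$, with side $\rho$ and center $x_Q$, has these properties.*

*(a) Some function $0\le g_Q\le1$, supported in the interior of $Q$, satisfies $g_Q(x_Q)=1$ and $\|g_Q\|^2\le A_0\rho^{-2\nu}$.*

*(b) Split $Q$ into $p$ congruent subcubes, called cells, and let $Y$ consist of one point from each cell. For every $x\in Q$ there are weights with $\sum_{y\in Y}|\lambda_y|\le2$ and $\|\phi(x)-\sum_y\lambda_y\phi(y)\|^2\le A_0\rho^{2\nu}$.*

*Proof.* For (a), rescale a fixed smooth bump $g$. Its squared norm is at most a constant times

$$\rho^d\int|\hat g(u)|^2\big(1+|u|^2/\rho^2\big)^{\nu+d/2}\,du=O(\rho^{-2\nu}).$$

For (b), let $D=\lfloor\nu\rfloor$. By equivalence of norms and scaling, every polynomial $\pi$ of degree at most $D$ satisfies $\sup_Q|\nabla\pi|=O(\rho^{-1})\sup_Q|\pi|$. If $p$ is a sufficiently large $d$-th power, this gives $\sup_Q|\pi|\le2\max_Y|\pi|$. By the Hahn–Banach theorem, there are weights with $\sum|\lambda_y|\le2$ such that $\pi(x)=\sum\lambda_y\pi(y)$ for all such $\pi$. Taylor's theorem then gives

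$$\Big|1-\sum_y\lambda_ye^{\mathrm i\omega\cdot(y-x)}\Big|=O\big(\min\{1,(\rho|\omega|)^{D+1}\}\big).$$

The squared norm in (b) is the integral of the square of the left side against the spectral density. That density is $O(|\omega|^{-2\nu-d})$ and $D+1>\nu$, so the integral is $O(\rho^{2\nu})$. ∎

***Proof of Proposition 1.*** Fix $x$ and a cube of side $\rho$ that contains it. Unless $X_j$ misses one of its cells, (1) and Lemma 4(b) give $k_j(x)\le A_0\rho^{2\nu}$. Hence

$$\Pr\big(k_j(x)>A_0\rho^{2\nu}\big)\le p\exp(-n\rho^d/p).$$

This also holds for $\rho>1$, since $k_j(x)\le1$. The independent variables $n^{2\nu/d}k_j(x)$ therefore have fourth moments bounded uniformly in $n$ and $x$. By the fourth-moment inequality for their average, there is a constant $A_1$ with

$$\Pr\big(\bar k(x)>A_1n^{-2\nu/d}\big)=O(K^{-2}).\tag{10}$$

For each integer $1\le m\le\ln n$, partition $[0,1]^d$ into $\ell_m^d$ congruent cubes, where $\ell_m=\lceil(4mn/\ln n)^{1/d}\rceil$. These partitions have $O(n\ln n)$ centers in total. Since $K\ge n$, (10) shows that $\bar k\le A_1n^{-2\nu/d}$ at all of them with probability tending to one.

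Fix $J$ with $|J|=m$. For large $n$, its $mn$ inputs miss a given cube of the $m$-th partition with probability $(1-\ell_m^{-d})^{mn}\ge n^{-1/3}$. Occupancy counts are negatively associated [6], so the probability that all cubes are hit is at most the product of the individual probabilities. This product is at most

$$(1-n^{-1/3})^{\ell_m^d}\le e^{-\sqrt n}.$$

There are at most $\ln n\cdot\exp(n^{1/4}\ln n)$ sets $J$ to consider. So with probability tending to one, every such $J$ misses a cube $Q$ of its partition.

The bump $g_Q$ then vanishes on $X_J$, so $\langle g_Q,\phi(x_Q)-\sum_l\lambda_l\phi(x_l)\rangle=1$ for all weights $\lambda$ on $X_J$. By (1) and the Cauchy–Schwarz inequality, $k_J(x_Q)\ge\ell_m^{-2\nu}/A_0$. Comparing this with $\bar k(x_Q)\le A_1n^{-2\nu/d}$ proves the claim. ∎

***Proof of Theorem 5.*** Define operators on the RKHS by

$$S_j=\Big(I+\sigma^{-2}\sum_{z\in X_j}\phi(z)\otimes\phi(z)\Big)^{-1},\qquad \bar S_i=\frac1{|\mathcal C_i|}\sum_{j\in\mathcal C_i}S_j,\qquad S_0=\sum_iw_i^2\bar S_i,$$

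where $w$ is the weight vector in round $\tau$. All of them lie between $0$ and $I$. We have $k_j(x,x')=\langle\phi(x),S_j\phi(x')\rangle$. Since the observations are exact, we also have $f-\mu_j=S_jf$.

For an input $x$, let $\lambda$ be the weights of the posterior mean on $\mathbf X_\tau=\{z_l\}$, and put $v=\phi(x)-\sum_l\lambda_l\phi(z_l)$. Then

$$k^{(\tau)}(x)=\langle v,S_0v\rangle+\sigma^2\|\lambda\|_2^2,\qquad f(x)-\mu^{(\tau)}(x)=\sum_iw_i\langle v,\bar S_if\rangle.\tag{11}$$

*Step 1: the error of the mean.* We have $|\langle v,\bar S_if\rangle|\le\langle v,\bar S_iv\rangle^{1/2}\|f\|$. The Cauchy–Schwarz inequality over $i$ therefore gives

$$|f(x)-\mu^{(\tau)}(x)|\le\sqrt C\,\|f\|\sqrt{k^{(\tau)}(x)}.\tag{12}$$

*Step 2: some input stays uncertain.* Write $S_0=W\sum_j\zeta_jS_j$, where $W=\sum_iw_i^2\ge1/C$ and $\zeta$ is a probability vector. For any $g$ in the RKHS and any $j$,

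$$|\langle v,g\rangle|\le\langle v,S_jv\rangle^{1/2}\langle g,S_j^{-1}g\rangle^{1/2}.$$

Averaging over $j$ and using the Cauchy–Schwarz inequality gives

$$\langle v,g\rangle^2\le C\,\langle v,S_0v\rangle\sum_j\zeta_j\langle g,S_j^{-1}g\rangle.$$

Now $g(x)=\langle v,g\rangle+\sum_l\lambda_lg(z_l)$. One more application of the same inequality, together with (11), yields

$$g(x)^2\le k^{(\tau)}(x)\Big[C\|g\|^2+\frac C{\sigma^2}\sum_j\zeta_j\sum_{z\in X_j}g(z)^2+\frac1{\sigma^2}\sum_lg(z_l)^2\Big].\tag{13}$$

Put $N=n+T$, $\ell=\lceil N^{1/(2\nu+d)}\rceil$ and $s=\ell^{-\nu}$. Partition the domain into $\ell^d$ congruent cubes. Their bumps have disjoint supports, so for at least one of them the bracket in (13) is at most

$$CA_0\ell^{2\nu}+\sigma^{-2}(Cn+N)\ell^{-d}=O(s^{-2}).$$

Evaluating (13) at the center of that cube gives a constant $a_1>0$ such that

$$\max_x\sqrt{k^{(\tau)}(x)}\ge a_1s\qquad\text{for all }\tau\le T.\tag{14}$$

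*Step 3: the target.* Define $a_2>0$ by $2a_2=\ln(1+a_1^2/(36\sigma^2))$. Choose a constant $\theta\in(0,1]$ with $A_0\theta^{2\nu}\le a_2\sigma^2$, and let $Q$ be a cube of side $\rho=\theta/\ell$. Put $f=\gamma\rho^\nu g_Q$. Then $\|f\|\le\gamma\sqrt{A_0}$ and $\max f=\gamma\theta^\nu s$. Choose the constant $\gamma>0$ so small that

$$\|f\|\le\min\{B,\ \xi/(2\sqrt C)\},\qquad \max f\le\xi a_1s/4.$$

By (12), the acquisition function lies between $f+\frac\xi2\sqrt{k^{(\tau)}}$ and $f+\frac{3\xi}2\sqrt{k^{(\tau)}}$. By (14) and $f\ge0$, its maximum is at least $\xi a_1s/2$. Every query therefore satisfies

$$\sqrt{k^{(\tau)}(x_\tau)}\ge a_1s/6.\tag{15}$$

*Step 4: few queries fall in $Q$.* Suppose that $t$ of the $T$ queries lie in $Q$, and let $\Gamma$ be their Gram matrix under $k$. Consider one such query $x_\tau$. By (1) and $S_0\preceq I$, the value $k^{(\tau)}(x_\tau)$ is at most its posterior variance under the prior $k$ given only the earlier queries in $Q$. The chain rule for determinants [16], inequality (15) and $s\le1$ give

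$$\ln\det(I+\sigma^{-2}\Gamma)\ge t\ln\Big(1+\frac{a_1^2s^2}{36\sigma^2}\Big)\ge2a_2ts^2.$$

Project the features of these queries onto the span of $\phi(Y)$, with $Y$ as in Lemma 4(b). This splits $\Gamma$ into two positive semidefinite parts. The first has rank at most $p$ and trace at most $t$. The second has trace at most $tA_0\rho^{2\nu}\le a_2\sigma^2ts^2$. Hence

$$\ln\det(I+\sigma^{-2}\Gamma)\le p\ln(1+t/\sigma^2)+a_2ts^2.$$

The two bounds give $t=O(N^\alpha\ln N)$, where $\alpha=2\nu/(2\nu+d)<1$. This is $O(n^\alpha\ln n)$ if $T\le n$, and $O(T^\alpha\ln T)$ otherwise. In both cases $t\le T/2$ whenever $T\ge An^\alpha\ln n$, provided that $A$ is large enough. Each remaining query has regret $\gamma\theta^\nu s$, and $s\ge2^{-\nu}N^{-\nu/(2\nu+d)}$. This proves (a).

*Step 5: one source.* Let $K=C=1$. By (12) and the choice of $x_\tau$,

$$r_\tau\le(2B+\xi)\max_x\sqrt{k_1(x)}.\tag{16}$$

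Partition the domain into $\ell^d$ congruent cubes, now with $\ell=\lceil n^{1/(2\nu+d)}\rceil$. Observe one point in each cell of each cube $h=\lfloor n/(p\ell^d)\rfloor$ times. For large $n$, $h$ is at least a constant multiple of $\ell^{2\nu}$. Spreading the weights of Lemma 4(b) evenly over the repetitions in (1) gives

$$k_1(x)\le A_0\ell^{-2\nu}+4\sigma^2/h=O\big(n^{-2\nu/(2\nu+d)}\big).$$

For bounded $n$ the same order follows from $k_1(x)\le1$. With (16), this proves (b). ∎

***The pooled comparison in Remark 2.*** Fix $\ell$ and $h$. As $K\to\infty$, the union of $K$ independent uniform designs almost surely comes to contain at least $h$ points in every cell of the partition into $\ell^d$ cubes. Averaging the weights of Lemma 4(b) over $h$ disjoint choices of $Y$ bounds the pooled variance by $A_0\ell^{-2\nu}+4\sigma^2/h$ everywhere. Since $\ell$ and $h$ are arbitrary, this variance tends to zero uniformly. Inequality (16), applied to the pooled design, then shows that the regret over any fixed horizon tends to zero.
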